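\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,titlesec}
\titleformat{\section}{\normalfont\normalsize\bfseries}{\thesection}{1em}{}
\titleformat{\subsection}[runin]{\normalfont\normalsize\bfseries\itshape}{\thesubsection}{1em}{}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\numberwithin{example}{section}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{\Large\bf Population-level treatment allocation programs under interference: minimax rates when the distribution of cluster propensities is unknown}
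\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under partial interference, a national incentive is naturally described by how it moves each cluster's propensity to adopt treatment. These propensities are latent. Existing estimators either take their counterfactual distribution as given or assume a normal random intercept. We determine how well the effect of such a program can be estimated when the distribution is unknown. Treatment follows a logistic random-intercept model, and interference within clusters is arbitrary. For $N$ clusters of size between $\log N$ and $\sqrt N$, and for every analytic program, the minimax error is $N^{-1/\{2\max(1,D)\}+o(1)}$. Here $D$ is the largest factor by which the program multiplies the Fisher information that a cluster's treatments carry about its original propensity. An incentive that multiplies all odds of treatment by $\delta\geq1$ has $D=\delta$. The effect of doubling the odds can therefore be estimated at rate $N^{-1/4}$ and no faster, although ignorability holds and the true weights are bounded. An explicit weighting estimator attains the optimal exponent, and the lower bound persists arbitrarily close to the normal model. Without covariates, we also characterize the identified programs, show that analyticity cannot be dropped, and find the exact exponent for odds multipliers in smaller clusters.
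\end{abstract}

\section{Introduction}

When one unit's treatment can affect another unit's outcome, the effect of a policy depends on how it allocates treatment across whole groups. A common starting point is \textit{partial interference}, under which units interact only within known clusters \citep{Sobel2006,Hudgens2008}. For observational studies, \citet{Tchetgen2012} estimated average potential outcomes under allocations that treat all units independently with the same probability.

Regulators rarely have that much control. \citet{PMZ2019} let adoption depend on covariates, and introduced \textit{population-level} programs, which shift the distribution of treatment propensity across clusters. Their motivating example is a federal incentive for power plants to install emission controls, to which regions respond unequally. Their large-sample theory treats the shifted distribution as a known input. The distribution that an incentive produces, however, depends on where the regions start, and their starting propensities are not observed. We only see how many units in each region adopted.

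Earlier work avoids this difficulty in one of two ways. \citet{Barkley2020} shift a random intercept that is assumed to be normal. They obtain root-$N$ inference from $N$ clusters, and caution that nonparametric methods might cost identifiability. \citet{Park2022} and \citet{Lee2025} obtain efficient root-$N$ estimators without parametric models, for policies that are known or are smooth functionals of observable treatment probabilities. Neither approach says how much the data reveal about a program that acts on the latent propensities.

We answer this question. Suppose that a program moves a cluster with baseline propensity $u$ to $T(u)$. We attach to $T$ a single number $D$, its \textit{dilation}, which is the square of its Lipschitz constant in the Fisher--Rao metric of the treatment model. Our main theorem shows that the minimax error for the average potential outcome under the program is
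\[
N^{-1/2+o(1)}\quad\text{if } D\leq 1,\qquad\qquad N^{-1/(2D)+o(1)}\quad\text{if } D>1 .
\]
Programs that draw regions together can thus be evaluated at essentially the parametric rate, and programs that pull some regions apart cannot. The simplest incentive, which multiplies everyone's odds of adoption by $\delta>1$, is of the second kind. It has $D=\delta$ whatever the covariates. In contrast, multiplying the odds of an \textit{observable} propensity score gives a root-$N$ estimable effect for every $\delta$ \citep{Kennedy2019,Lee2025}. \citet{PMZ2019} point out that the counterfactual and observed distributions of propensity need to overlap. Our result shows that overlap is not enough.

The mathematics has several precedents. Average effects in logit panel models are typically only partially identified, with bounds that can shrink exponentially in the length of the panel \citep{Chernozhukov2013,Davezies2021}, and \citet{Beyhum2026} construct approximately unbiased estimators of them. \citet{Vinayak2019} study the estimation of a binomial mixing distribution in Wasserstein distance. For a known linear functional of a mixing distribution, the minimax risk is described abstractly by a modulus of continuity \citep{Donoho1991,Polyanskiy2019}. Exponents that vary continuously with a parameter are known in Gaussian deconvolution \citep{Butucea2009} and in the prediction of unseen species \citep{Orlitsky2016,Polyanskiy2019}. We borrow oscillating alternatives and the use of complex analysis from this literature. In our problem the functional involves unknown potential outcomes, and the noise varies with the covariates and the propensity. To our knowledge, the formula in terms of $D$, the estimator that attains it, and the exponent for smaller clusters are new. Recent minimax theory under interference \citep{Kandiros2026,Karwa2026} concerns experiments, where the allocation is known.

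The estimands and the dilation are defined in \S\ref{sec:estimands}. The estimator and the main theorems are in \S\ref{sec:estimation}. Identification and smaller clusters are treated in \S\ref{sec:small}, and \S\ref{sec:discussion} discusses implications and limitations. All proofs are in the appendices.

\section{Estimands for population-level programs}\label{sec:estimands}

Cluster $i\in\{1,\dots,N\}$ has $n_i$ units, covariates $\bm L_i=(L_{i1},\dots,L_{in_i})$ and treatments $\bm A_i\in\{0,1\}^{n_i}$. We regard $n_i$ as part of $\bm L_i$. We write $\bm A_{i,-j}$ for the treatments of the units other than $j$, and $S_i=\sum_jA_{ij}$. Unit $j$ has potential outcomes $Y_{ij}(\bm a)$, $\bm a\in\{0,1\}^{n_i}$, and we observe $Y_{ij}=Y_{ij}(\bm A_i)$. The collection of a cluster's potential outcomes is $\bm Y_i(\cdot)$.

\subsection{The observed treatment allocation}
Each cluster has an unobserved \textit{baseline propensity} $U_i\in(0,1)$ with distribution $F$. Given $U_i=u$ and $\bm L_i$, units adopt treatment independently with probabilities
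\begin{equation}\label{eq:model}
p_{ij}(u)=\expit(\logit u+\beta^TL_{ij})=\frac{w_{ij}u}{1-u+w_{ij}u},\qquad w_{ij}=e^{\beta^TL_{ij}}.
\end{equation}
We denote this allocation by $P_u(\cdot\mid\bm L_i)$. If $\logit U_i$ is normal, (\ref{eq:model}) is the propensity score model of \citet{PMZ2019} and \citet{Barkley2020}. Here $F$ is unspecified.

\subsection{Average potential outcomes, direct and indirect effects}
The group average potential outcome for own treatment $a$ and baseline propensity $u$ is
\[
\overline Y_i(a;u)=\frac1{n_i}\sum_{j=1}^{n_i}\ \sum_{\bm a:\,a_j=a}Y_{ij}(\bm a)\,P_u(\bm a_{-j}\mid\bm L_i).
\]
This is the cluster-level estimand of \citet{PMZ2019} at cluster-average propensity $\alpha=n_i^{-1}\sum_jp_{ij}(u)$. Without covariates, $\alpha=u$.

A \textit{program} is a known map $T:[0,1]\to[0,1]$. It replaces $F$ by the distribution $F^T$ of $T(U_i)$, and its population average potential outcome is
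\[
\mu(a;T)=\int E\big[\overline Y_i(a;u)\big]\dd F^T(u).
\]
The direct effect under the program is $DE(T)=\mu(1;T)-\mu(0;T)$. The indirect effect relative to the status quo is $IE(T)=\mu(0;T)-\mu(0;\id)$. We call $T$ an \textit{analytic program} if it is real analytic on a neighborhood of $[0,1]$ and $T'>0$ on $[0,1]$.

\subsection{The dilation of a program}
One unit's treatment carries Fisher information
\begin{equation}\label{eq:info}
\iota(u)=\frac{s(u)}{u(1-u)},\qquad s(u)=E\left[\frac{w_{ij}}{(1-u+w_{ij}u)^2}\right],
\end{equation}
about $u$. Under the program it would carry $T'(u)^2\iota(T(u))$. The local and global dilations are
\[
D(u)=\frac{T'(u)^2\,\iota(T(u))}{\iota(u)},\qquad D=\sup_{0<u<1}D(u).
\]
Equivalently, $\sqrt D$ is the Lipschitz constant of $T$ in the coordinate $\theta(u)=\int_0^u\iota(t)^{1/2}\dd t$. It is finite for every analytic program.

\begin{example}[Odds multiplier]\label{ex:odds}
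A subsidy that adds $\log\delta$ to every unit's log-odds of adoption is the program $T_\delta(u)=\delta u/(1-u+\delta u)$. Put $\xi=\logit u$ and $v(\xi)=u(1-u)s(u)=E[p_{ij}(1-p_{ij})]$. Then $D(u)=v(\xi+\log\delta)/v(\xi)$. We have $|v'|\leq v$, and the ratio tends to $\delta$ as $\xi\to-\infty$ and to $1/\delta$ as $\xi\to\infty$. Hence $D=\max(\delta,1/\delta)$.
\end{example}

\begin{example}[Equalizing program]\label{ex:affine}
Without covariates, let $T(u)=c_0+c_1u$, where $c_0$, $c_1$ and $c_2=1-c_0-c_1$ are positive. Then $D(u)=\frac{c_1u}{c_0+c_1u}\cdot\frac{c_1(1-u)}{c_2+c_1(1-u)}$, so $D<1$.
\end{example}

\begin{example}\label{ex:onto}
If an analytic program has $T(0)=0$ and $T(1)=1$, then $\sqrt{D(u)}$ averages to one with respect to $\mathrm d\theta$. So $D>1$ unless $T=\id$.
\end{example}

\section{Estimating the average potential outcome of a program}\label{sec:estimation}

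We make four assumptions, in which $K$ and $M>1$ are known constants.

\begin{assumption}\label{as:ign}
Ignorability. The clusters are independent and identically distributed. $U_i$ is independent of $(\bm L_i,\bm Y_i(\cdot))$, and given $(U_i,\bm L_i,\bm Y_i(\cdot))$ the law of $\bm A_i$ is $P_{U_i}(\cdot\mid\bm L_i)$. All potential outcomes lie in $[-1,1]$.
\end{assumption}

\begin{assumption}\label{as:pos}
Positivity. $F$ has a density $f$ with $1/M\leq f\leq M$ on $[0,1]$.
\end{assumption}

\begin{assumption}\label{as:cov}
Covariates. Given $n_i$, the $L_{ij}$ are independent draws from a fixed law with nonsingular covariance and $\|L_{ij}\|_2\leq K$. The vector $\beta$ is fixed, with $\|\beta\|_2\leq K$. The case of no covariates is allowed.
\end{assumption}

\begin{assumption}\label{as:size}
Cluster sizes. We have $2\leq n_i\leq n$, where $n/\log N\to\infty$ and $n\leq\sqrt N$. For every $\epsilon>0$, $\liminf_N\Pr\{n_i\geq(1-\epsilon)n\}>0$.
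\end{assumption}

Let $\mathcal M_N$ be the model obtained by letting $F$ and the law of $\bm Y_i(\cdot)$ given $\bm L_i$ vary subject to these assumptions. The form of interference within a cluster is unrestricted.

\subsection{The estimator}\label{sec:estimator}
The cluster propensity score and its counterfactual analogue are
\[
p(\bm a\mid\bm L)=\int P_u(\bm a\mid\bm L)\dd F(u),\qquad q(\bm a_{-j}\mid\bm L)=\int P_{T(u)}(\bm a_{-j}\mid\bm L)\dd F(u).
\]
If they were known, weighting by $q/p$ would give an unbiased estimator with error $O_P(N^{-1/2})$, because the average weight in a cluster is bounded (see (\ref{eq:weights})). We estimate them by deconvolution. Split the clusters into four parts of nearly equal size, numbered $0$ to $3$.

In part 0, pair consecutive units within clusters. Let $\widehat\beta$ maximize the conditional logistic likelihood of the discordant pairs over $\|\beta\|_2\leq K$. Let $\widehat s$ be the empirical version of $s$ in (\ref{eq:info}), based on $\widehat\beta$ and the first unit of each cluster. In the rest of the construction, $P_u$ and $\theta$ are computed from $\widehat\beta$ and $\widehat s$.

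Put $\Theta=\theta(1)$ and $\ell_N=\lceil\sqrt{\log N}\rceil$. Expand a function $g$ on $[0,1]$ in the cosines $\cos\{\omega\theta(u)\}$, $\omega\in\{0,\pi/\Theta,2\pi/\Theta,\dots\}$. Let $Vg$ be the finite sum obtained by multiplying the coefficient at $\omega$ by $\min\{1,(\ell_N+1-\omega/\sqrt n)_+\}$.

Next we turn a finite cosine sum $\phi$ into a nearly unbiased estimator $h\phi(S)$ of $\phi(U)$. For a cluster of $m$ units, set $h\phi(0)=\phi(0)$ and $h\phi(m)=\phi(1)$. For $0<k<m$, let $u_k=\expit\xi_k$ solve $E_{u_k}S=k$, where $E_u$ is expectation under $P_u$, and set
\begin{equation}\label{eq:h}
h\phi(k)=\frac{\int_{-\pi}^{\pi}\chi\{4u_k(1-u_k)\sin^2(y/2)\}\ \phi\{\expit(\xi_k+\ii y)\}\ E_{u_k}[e^{\ii y(S-k)}]\dd y}{2\pi\,P_{u_k}(S=k)} .
\end{equation}
Here $\chi$ is a smooth function with values in $[0,1]$ that equals $1$ on $[0,b_0/2]$ and $0$ beyond $b_0$. The constant $b_0$ depends only on $K$. It is fixed in Appendix~\ref{app:lemmas}, so that $\phi$ is evaluated only where it has an analytic continuation.

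For $r=1,2$, let $\widehat F_r(g)$ be the average of $hVg(S_i)$ over the $\lceil N/\log N\rceil$ largest clusters of part $r$, with $h$ computed from each cluster's own covariates. The linear functionals $\widehat F_r$ estimate $g\mapsto\int g\dd F$ and do not depend on the program. With $\overline P=\int_0^1P_u\dd u$, define
\[
\widehat q(\bm a_{-j}\mid\bm L)=\widehat F_1\{u\mapsto P_{T(u)}(\bm a_{-j}\mid\bm L)\},\qquad
\widetilde p(\bm a\mid\bm L)=\widehat F_2\{u\mapsto P_u(\bm a\mid\bm L)\},
\]
and $\widehat p=\max\{\widetilde p,\overline P/(2M)\}$. The estimator $\widehat\mu(a;T)$ is the average over part 3 of
\begin{equation}\label{eq:est}
\frac1{n_i}\sum_{j=1}^{n_i}\frac{\widehat q(\bm A_{i,-j}\mid\bm L_i)}{\widehat p(\bm A_i\mid\bm L_i)}\,I(A_{ij}=a)\,Y_{ij}.
\end{equation}
This is the weighting estimator of \citet{PMZ2019} with a new numerator and denominator.

\subsection{Asymptotic results for an unknown distribution of propensities}
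The dilation determines the optimal rate.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:ign}--\ref{as:size} hold, let $T$ be an analytic program with dilation $D$, and put
\[
\kappa=\frac1{2\max(1,D)}.
\]
For $a\in\{0,1\}$ and every $\epsilon>0$,
\begin{enumerate}
\item[(i)] $\displaystyle\lim_{N\to\infty}\ \sup_{\mathcal M_N}\Pr\big\{|\widehat\mu(a;T)-\mu(a;T)|>N^{-\kappa+\epsilon}\big\}=0$;
\item[(ii)] $\displaystyle\liminf_{N\to\infty}\ \inf_{\widetilde\mu}\ \sup_{\mathcal M_N}\Pr\big\{|\widetilde\mu-\mu(a;T)|>N^{-\kappa-\epsilon}\big\}\geq\frac12$.
\end{enumerate}
The infimum is over all estimators, including those that use $\beta$ and the law of $\bm L_i$. Part (i) also holds for $DE(T)$ and $IE(T)$, and so does part (ii) when $D>1$.
\end{theorem}

\begin{corollary}
Under the same assumptions, for a program that multiplies all odds of treatment by $\delta>1$, the minimax error for the average potential outcomes, the direct effect and the indirect effect is $N^{-1/(2\delta)+o(1)}$.
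\end{corollary}

A heuristic explains the exponent. On the $\theta$ scale, a cluster's count reveals its propensity with noise of variance $1/n$. A ripple of frequency $J$ in $F$ is damped by $e^{-J^2/(2n)}$ in the data, and is invisible once $J^2>n\log N$. The program stretches the ripple to frequency $J/\sqrt D$. In the counterfactual counts it is then damped only by $e^{-J^2/(2nD)}$, which is $N^{-1/(2D)}$ at the threshold.

In the simplest setting, the $o(1)$ can be removed when $D<1$.

\begin{proposition}\label{prop:root}
In Theorem \ref{thm:main}, suppose that there are no covariates, that $n_i=n$ and that $D<1$. Then $\mu(a;T)$ has an estimator with error $O_P(N^{-1/2})$ uniformly over $\mathcal M_N$.
\end{proposition}

\subsection{Asymptotic results near a parametric propensity score model}
The lower bound is local. It requires neither extreme propensities nor complicated interference.

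\begin{theorem}\label{thm:local}
Let Assumptions \ref{as:ign}, \ref{as:cov} and \ref{as:size} hold, and let $T$ be an analytic program with $D(u_0)>1$ for some $u_0\in(0,1)$. Let $F_0$ be any distribution with a smooth positive density near $u_0$, and let $\epsilon>0$. There are distributions $F_N$, and potential outcomes that depend on the treatments only through the number of treated neighbors, such that
\begin{enumerate}
\item[(i)] $\mathrm dF_N/\mathrm dF_0\to1$ uniformly;
\item[(ii)] the total variation distance between the laws of the whole sample under $F_0$ and $F_N$ tends to zero;
\item[(iii)] for large $N$, each of $\mu(0;T)$, $\mu(1;T)$ and $IE(T)$ differs between $F_0$ and $F_N$ by at least $N^{-1/\{2D(u_0)\}-\epsilon}$.
\end{enumerate}
If $n=N^{o(1)}$, we may also require that the outcomes be nondecreasing in the number of treated neighbors, and that any fixed number of derivatives of $\mathrm dF_N/\mathrm dF_0$ tend to zero uniformly.
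\end{theorem}

Take $F_0$ to be the normal random-intercept model. By Theorem \ref{thm:local}, a confidence interval of length $O_P(N^{-1/2})$ cannot be valid both under that model and under departures from it that no test can detect.

The normal model does not satisfy Assumption \ref{as:pos}, because its density vanishes at $0$ and $1$. The next result covers it.

\begin{proposition}\label{prop:general}
Let $n=N^{o(1)}$. Replace Assumption \ref{as:pos} by the condition that $F^T\ll F$ and that $R(u)=(\mathrm dF^T/\mathrm dF)(u)/\{u(1-u)\}$ satisfies $\int R^l\dd F\leq C_l$ for given constants $C_1,C_2,\dots$. Then Theorem \ref{thm:main}(i) holds for $\mu(a;T)$ if each ratio $\widehat q/\widehat p$ in (\ref{eq:est}) is replaced by a minimizer of $|\widehat q-t\widetilde p|$ over $0\leq t\leq N^{\epsilon/2}$.
\end{proposition}

For an odds multiplier, the condition holds whenever the density of $\logit U_i$ is within constant factors of a given normal density, since then $R(u)\leq Ce^{C|\logit u|}$. So for $n=N^{o(1)}$ the exponent $1/(2\delta)$ is also exact in such neighborhoods of the normal model.

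\section{Identification and smaller clusters}\label{sec:small}

In this section there are no covariates, all clusters have size $n$, and only Assumptions \ref{as:ign} and \ref{as:pos} are imposed.

\subsection{Identification and the role of analyticity}
The data identify only the first $n$ moments of $F$. For analytic programs, Theorem \ref{thm:main} shows that a polynomial rate is possible nonetheless. This fails for every continuous program that is not real analytic.

\begin{proposition}\label{prop:ident}
Let $T:[0,1]\to[0,1]$ be continuous.
\begin{enumerate}
\item[(i)] For fixed $n\geq3$, $\mu(a;T)$ is identified throughout the model if and only if $T$ is affine.
\item[(ii)] Suppose that $T$ is not real analytic on $[0,1]$. Then along some sequence of pairs $(n,N)$ with $n/\log N\to\infty$ and $n\leq\sqrt N$, two members of the model give the same law of the data and values of $\mu(a;T)$ that differ by $N^{-o(1)}$.
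\item[(iii)] The conclusion of (ii) also holds if $F^T$ is replaced by $F$ conditioned to lie between its quantiles of levels $0<\pi_1<\pi_2<1$.
\end{enumerate}
\end{proposition}

Part (ii) applies to a minimum standard $T(u)=\max(u,c)$ with $0<c<1$. Part (iii) is the population version of the programs in the application of \citet{PMZ2019}, who take percentiles of the observed treatment proportions and hold the resulting distribution fixed.

\subsection{The exponent for odds multipliers in smaller clusters}
We now let $n$ be of order $\log N$ or smaller. For $\delta\geq1$ and $x\geq0$ define
\[
H_\delta(y)=\log\frac{1+\delta\tanh^2(y/2)}{1-\delta\tanh^2(y/2)},\qquad
\Phi_\delta(x)=\sup_y\{xy-H_\delta(y)\},
\]
where $y\geq0$ ranges over the values with $\delta\tanh^2(y/2)<1$. In particular, $H_1=\log\cosh$, and $2\Phi_1(x)=(1+x)\log(1+x)+(1-x)\log(1-x)$ on $[0,1]$.

\begin{theorem}\label{thm:small}
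Let $\delta>1$, $n\to\infty$ and $(\log N)/n\to\gamma\in(0,\infty]$. Let $x_\gamma\in(0,1]$ solve $2\Phi_1(x_\gamma)=\min(\gamma,\log4)$. Then the minimax error for $\mu(a;T_\delta)$ is
\[
\exp\{-n\Phi_\delta(x_\gamma)+o(n)\}.
\]
That is, statement (i) of Theorem \ref{thm:main} holds for some estimator, and statement (ii) holds, with $N^{-\kappa\pm\epsilon}$ replaced by $\exp\{-n\Phi_\delta(x_\gamma)\pm\epsilon n\}$.
\end{theorem}

Since $\Phi_\delta(x)\sim x^2/(2\delta)$ as $x\to0$, we have $\Phi_\delta(x_\gamma)/\gamma\to1/(2\delta)$ as $\gamma\to0$, in agreement with Theorem \ref{thm:main}. At the other extreme, the exponent stops improving at $N=4^n$, where the error reaches the largest width of the identified set. For $\delta=2$ this width is $e^{-n\Phi_2(1)+o(n)}$, with $\Phi_2(1)\approx0.26$.

\section{Discussion}\label{sec:discussion}

Whether a population-level program can be evaluated at the usual rate depends on whether it stretches the distribution of cluster propensities. The dilation can be computed from the program and the treatment model before any outcome is seen. By Example \ref{ex:onto}, the usual rate is lost for every nontrivial analytic program that leaves the propensities $0$ and $1$ in place.

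The loss occurs at ordinary levels of coverage. Without covariates, doubling the odds has $D(u)=2/(1+u)^2$, which exceeds one for $u<0.41$. This includes most of the range $[0.073,0.458]$ examined in the power plant study of \citet{PMZ2019}. Uncertainty about $F$ near $u=0.1$ alone limits the exponent to about $0.30$. Root-$N$ intervals for such a program owe their precision to a model for the random intercept or for the outcomes.

The results have limitations. Apart from Proposition \ref{prop:root}, they give exponents and not constants, and we have not studied the estimator in finite samples. They are worst-case results, so faster rates may be possible under restrictions on the outcomes, or on $F$, that are stronger than those in Theorem \ref{thm:local}. The results of \S\ref{sec:small} are proved only without covariates. Cluster-level covariates, propensities that depend on covariates in unspecified ways, and programs to which clusters respond at random are not covered.

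\section*{Appendices}
\appendix

\section{Preliminary lemmas}\label{app:lemmas}

Positive constants $c,C$ may change from line to line and do not depend on $N$. The supremum norm is $\|\cdot\|$. We drop the cluster index and the conditioning on $\bm L$. All $w_j$ lie in $[1/W,W]$, where $W=e^{K^2}$. For $u\in(0,1)$, the quantities $p_j(u)/u$, $\{1-p_j(u)\}/(1-u)$ and $p_j'(u)=w_j/(1-u+w_ju)^2$ lie in the same interval.

\subsection{Typical groups}
A \textit{group} is a cluster, or a cluster with one unit removed. For a group of $m$ units, put $\mathcal I(u)=\sum_jw_j/(1-u+w_ju)^2$. Given a sequence $\epsilon_N\to0$, call the group \textit{typical} if $\|\mathcal I-ms\|\leq\epsilon_Nn$, and \textit{large} if in addition $m\geq(1-\epsilon_N)n$. The lemmas below hold for any such sequence, uniformly over groups. Removing a unit, or changing $\beta$ by $o(1)$, preserves both properties with another null sequence.

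Hoeffding's inequality on a grid of $O(n)$ values of $u$ shows that, if $\epsilon_N\geq(\log N/n)^{1/4}$, a cluster is atypical with probability at most $Cn\exp(-c\sqrt{n\log N})$. By Assumption \ref{as:size} we can therefore choose $\epsilon_N\to0$ such that, for large $N$,
\begin{equation}\label{eq:typical}
\Pr(\text{typical})\geq1-N^{-3},\qquad\Pr(\text{large})\geq(\log N)^{-1/2}.
\end{equation}

\subsection{Complex coordinates}
To allow for estimation, let $\theta$ be computed from $s_N(u)=\int w(1-u+wu)^{-2}\dd Q_N(w)$. Here $Q_N$ is any sequence of probability measures on $[1/W,W]$ with $\|s_N-s\|\to0$. Substituting $u=\sin^2(\tau/2)$ gives
\[
\theta=\int_0^\tau s_N\{\sin^2(t/2)\}^{1/2}\dd t .
\]
There is an $r_0>0$, depending only on $W$, such that on $|\im\tau|\leq r_0$ this function of $\tau$ is holomorphic, with $\re\theta'\geq c$ and $|\theta'|+|\theta''|\leq C$. It is therefore injective there. Its inverse is holomorphic, with bounded first and second derivatives, on a strip of fixed width. We fix $b_0=\frac13\tanh^2r_0$.

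Since $\theta$ is odd in $\tau$ and increases by $2\Theta$ when $\tau$ increases by $2\pi$, a function of $u$ is the same as an even $2\Theta$-periodic function of $\theta$. Let $\mathcal T_J$ be the space of real cosine sums with frequencies at most $J$. Each $\phi\in\mathcal T_J$ is even and $2\pi$-periodic in $\tau$. It is thus a holomorphic function of $u$ inside the ellipse $\{\sin^2(\tau/2):|\im\tau|<r_0\}$. By the maximum principle, $|\phi|\leq\|\phi\|e^{J|\im\theta|}$.

The first lemma bounds the growth of the counterfactual allocation off the real line.

\begin{lemma}\label{lem:growth}
Let $T$ be an analytic program and $D'>D$. There is a $y_0>0$ such that, for large $N$, every typical group, all real $x$ and all $|y|\leq y_0$,
\[
\sum_{\bm a}|P_{T(u)}(\bm a)|\leq\exp(D'ny^2/2)\qquad\text{at }\theta=x+\ii y.
\]
\end{lemma}

\begin{proof}
Put $t=T\{\sin^2(\tau/2)\}$. The functions $t$ and $1-t$ are nonnegative and real analytic in $\tau\in\mathbb R$, so their zeros have even order. They therefore have real analytic square roots $\sigma_1$ and $\sigma_0$. These are $4\pi$-periodic and extend to bounded holomorphic functions on a strip. Let
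\[
g_{j1}=\frac{\sqrt{w_j}\,\sigma_1}{(1-t+w_jt)^{1/2}},\qquad g_{j0}=\frac{\sigma_0}{(1-t+w_jt)^{1/2}} .
\]
As functions of $\theta$, these are real on the real line, and holomorphic and uniformly bounded on a strip of fixed width. Their squares are $p_j(t)$ and $1-p_j(t)$. Since $|g|^2=\re(g^2)+2(\im g)^2$,
\[
|p_j(t)|+|1-p_j(t)|=1+2(\im g_{j0})^2+2(\im g_{j1})^2\leq1+2y^2\{g_{j0}'(x)^2+g_{j1}'(x)^2\}+C|y|^3 .
\]
On the real line, $4\sum_j(g_{j0}'^2+g_{j1}'^2)$ is the Fisher information of $P_{T(u)}$ about $\theta$. For $0<u<1$ it equals
\[
\frac{\mathcal I(T(u))}{T(u)\{1-T(u)\}}\;T'(u)^2\;\frac{u(1-u)}{s_N(u)}\leq\{D+o(1)\}\,n,
\]
and the bound extends to the endpoints by continuity. The sum in the lemma is $\prod_j\{|p_j(t)|+|1-p_j(t)|\}$, so the result follows from $1+z\leq e^z$.
\end{proof}

The second lemma gives the cost of estimating a function of frequency $J$ from a count.

\begin{lemma}\label{lem:inverse}
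Let $J=o(n)$ and $\epsilon>0$. For large $N$, every large group and every $\phi\in\mathcal T_J$, the function $h\phi$ is real and satisfies
\[
\sup_{0\leq u\leq1}|E_uh\phi(S)-\phi(u)|\leq e^{-cn}\|\phi\|,\qquad
\|h\phi\|\leq C_\epsilon\exp\Big\{\frac{(1+\epsilon)J^2}{2n}\Big\}\|\phi\| .
\]
\end{lemma}

\begin{proof}
The substitution $y\mapsto-y$ conjugates the integrand in (\ref{eq:h}), so $h\phi$ is real. Take $\|\phi\|=1$. Write $\zeta=\xi+\ii y$, $u=\expit\xi$, $b=4u(1-u)\sin^2(y/2)$ and $\rho=\{s_N(u)b\}^{1/2}$. Let
\[
Z(\zeta)=\prod_j(1+w_je^\zeta)=\sum_{k=0}^mZ_ke^{k\zeta},\qquad\text{so that}\quad P_u(S=k)=Z_ke^{k\xi}/Z(\xi).
\]

\textit{A pointwise bound.} Direct calculation gives
\begin{equation}\label{eq:cf}
\frac{|Z(\zeta)|^2}{Z(\xi)^2}=\prod_j\big[1-4p_j(u)\{1-p_j(u)\}\sin^2(y/2)\big]\leq e^{-b\,\mathcal I(u)} .
\end{equation}
Suppose that $b\leq2b_0$, and write $z=\expit\zeta=\sin^2\{(\tau_1+\ii\tau_2)/2\}$. Computing $|z|+|1-z|$ and $|z|/(|z|+|1-z|)$ in both coordinates gives
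\[
\cosh\tau_2=(1-b)^{-1/2},\qquad u=\tfrac12(1-\cos\tau_1/\cosh\tau_2).
\]
Thus $\tanh^2\tau_2=b$, so $|\tau_2|<r_0$, and $u=\sin^2(\tau_1/2)+O(\tau_2^2)$. A Taylor expansion of $\theta$ at $\tau_1$ now yields $|\im\theta|\leq\rho+C\rho^2$. The group is large and $J=o(n)$, so
\begin{equation}\label{eq:point}
|\phi(\expit\zeta)Z(\zeta)|\leq Z(\xi)\exp\big[J\rho-\{1-o(1)\}n\rho^2/2\big]\qquad(b\leq2b_0).
\end{equation}

\textit{Size.} The bound is immediate for $k=0$ and $k=m$. For $0<k<m$, let $\sigma^2$ be the variance of $S$ under $P_{u_k}$. At $\xi=\xi_k$ and $|y|\leq\pi$ we have $n\rho^2\geq c\sigma^2y^2$. The exponent in (\ref{eq:point}) is at most $(1+\epsilon)J^2/(2n)-c_\epsilon n\rho^2$. Hence the numerator of (\ref{eq:h}) is at most $C_\epsilon(1+\sigma)^{-1}e^{(1+\epsilon)J^2/(2n)}$ in absolute value. If the mean of a sum of independent Bernoulli variables is an integer, it is a mode \citep{Darroch1964}. Chebyshev's inequality then gives $P_{u_k}(S=k)\geq c/(1+\sigma)$, and the bound on $\|h\phi\|$ follows.

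\textit{Bias.} For every integer $k$ define
\[
d_k(\xi)=\frac1{2\pi}\int_{-\pi}^\pi\chi(b)\,\phi(\expit\zeta)\,Z(\zeta)\,e^{-k\zeta}\dd y .
\]
Fourier inversion at $y=0$ gives $\phi(u)Z(\xi)=\sum_{k\in\mathbb Z}d_k(\xi)e^{k\xi}$.

Put $\xi_k=-\infty$ for $k\leq0$ and $\xi_k=+\infty$ for $k\geq m$. When $|\xi|$ exceeds a constant, $\chi(b)=1$ for all $y$. Then $d_k(\xi)$ is a Laurent coefficient of $\phi Z$ in the variable $e^\zeta$, at $0$ or at $\infty$. It follows that $d_k(\xi_k)=0$ for $k<0$ and for $k>m$, that $d_0(\xi_0)=Z_0\phi(0)$, and that $d_m(\xi_m)=Z_m\phi(1)$. Together with (\ref{eq:h}), this shows that $d_k(\xi_k)=Z_k\,h\phi(k)$ for $0\leq k\leq m$. Therefore
\begin{equation}\label{eq:bias}
\phi(u)-E_uh\phi(S)=\sum_{k\in\mathbb Z}\{d_k(\xi)-d_k(\xi_k)\}\,e^{k\xi}/Z(\xi).
\end{equation}
By the Cauchy--Riemann equations and integration by parts,
\[
d_k'(\xi)=\frac1{2\pi}\int_{-\pi}^\pi\{(\partial_\xi+\ii\partial_y)\chi(b)\}\,\phi(\expit\zeta)\,Z(\zeta)\,e^{-k\zeta}\dd y .
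\]
The integrand is supported on $b_0/2\leq b\leq b_0$, where $|\xi|\leq C$. On the larger set $b_0/4\leq b\leq2b_0$, (\ref{eq:point}) gives $|\phi Z|\leq e^{-cn}Z(\xi)$. Apply Cauchy's estimate on discs of radius $1/n$, using $Z(\xi\pm1/n)\leq eZ(\xi)$. It bounds the first two derivatives of $\phi Z$ on the support by $Cn^2e^{-cn}Z(\xi)$. Two integrations by parts in $y$ then give
\[
|d_k'(\xi)|\leq Cn^2e^{-cn}(1+k^2)^{-1}Z(\xi)e^{-k\xi}\,I(|\xi|\leq C).
\]
For every $k$, the function $Z(\xi)e^{-k\xi}$ increases as $\xi$ moves away from $\xi_k$. Integrating from $\xi_k$ to $\xi$ therefore bounds the $k$th term of (\ref{eq:bias}) by $Cn^2e^{-cn}/(1+k^2)$. Summing over $k$ and decreasing $c$ completes the proof.
\end{proof}

Let $\mathcal G_T$ consist of the functions $u\mapsto\sum_{\bm a}c(\bm a)P_{T(u)}(\bm a)$, for a typical group and real coefficients $|c(\bm a)|\leq1$, together with all averages of such functions.

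\begin{lemma}\label{lem:F}
Let $T$ be an analytic program, $D'>D$ and $\epsilon>0$. For large $N$, every $g\in\mathcal G_T$ and every large cluster,
\begin{equation}\label{eq:hV}
\|g-Vg\|\leq CN^{-1/(2D')},\qquad
\|hVg\|\leq C\sum_{\ell=0}^{\ell_N}\exp\Big\{\frac{(1+\epsilon)(\ell+1)^2}2-\frac{(\ell-1)_+^2}{2D'}\Big\}.
\end{equation}
Let $\widehat F(g)$ be the average of $hVg(S_i)$ over $N^{1-o(1)}$ large clusters. Conditionally on their covariates, and uniformly over $g\in\mathcal G_T$ and all distributions $F$,
\begin{equation}\label{eq:mse}
E\Big\{\widehat F(g)-\int g\dd F\Big\}^2\leq N^{-2\kappa+o(1)} .
\end{equation}
\end{lemma}

\begin{proof}
For $\ell\in\mathbb Z$, let $\Pi_\ell$ multiply the coefficient of $e^{\ii\omega\theta}$ by $(1-|\omega/\sqrt n-\ell|)_+$. Then $g=\sum_\ell\Pi_\ell g$ and $Vg=\sum_{|\ell|\leq\ell_N}\Pi_\ell g$. The triangular function is the characteristic function of a random variable $X$. Hence $\Pi_\ell g(\theta)=E[e^{-\ii\ell X}g(\theta+X/\sqrt n)]$, and $\Pi_\ell$ does not increase the supremum on any horizontal line.

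Let $\ell\geq1$ and $0\leq y\leq y_0$. By Lemma \ref{lem:growth}, $|\Pi_\ell g|\leq e^{D'ny^2/2}$ on $\im\theta=-y$. All frequencies of $\Pi_\ell g$ are at least $(\ell-1)\sqrt n$, so the maximum principle gives
\[
\|\Pi_\ell g\|\leq\exp\{D'ny^2/2-(\ell-1)\sqrt n\,y\}.
\]
The same bound holds for $\Pi_{-\ell}g$, and $\|\Pi_0g\|\leq1$. For $\ell>\ell_N$, take $y=\ell_N/(D'\sqrt n)$, which tends to zero. Summing a geometric series gives $\|g-Vg\|\leq Ce^{-\ell_N^2/(2D')}$, the first bound. For $1\leq\ell\leq\ell_N$, take $y=(\ell-1)/(D'\sqrt n)$ to get $\|\Pi_{\pm\ell}g\|\leq e^{-(\ell-1)^2/(2D')}$. Now apply Lemma \ref{lem:inverse} to $\Pi_0g\in\mathcal T_{\sqrt n}$ and to $(\Pi_\ell+\Pi_{-\ell})g\in\mathcal T_{(\ell+1)\sqrt n}$. Since $h$ is linear, the second bound follows.

Because $U_i$ is independent of $\bm L_i$, the conditional bias of $\widehat F(g)$ is at most $\|g-Vg\|+e^{-cn}\|Vg\|\leq CN^{-1/(2D')}$. For $D'>\max(1,D)$, (\ref{eq:hV}) gives $\|hVg\|^2\leq N^{1+\epsilon-1/D'+o(1)}$, so the variance is at most $N^{\epsilon-1/D'+o(1)}$. Let $\epsilon\downarrow0$ and $D'\downarrow\max(1,D)$.
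\end{proof}

\begin{lemma}\label{lem:weights}
For every group of $m\geq1$ units, every $\bm a$, every $a\in\{0,1\}$ and every $0\leq k\leq m$,
\[
\frac1m\sum_{j:\,a_j=a}\overline P(\bm a_{-j})\leq C\,\overline P(\bm a),\qquad\overline P(S=k)\geq c/m .
\]
\end{lemma}

\begin{proof}
Let $a=1$, and let $\bm a$ have $k\geq1$ ones. We have $\partial_uP_u(\bm a)=P_u(\bm a)\{k-\sum_jp_j(u)\}/\{u(1-u)\}$. The function $(1-u)P_u(\bm a)$ vanishes at both endpoints. Integrating its derivative gives
\[
k\int_0^1\frac{P_u(\bm a)}u\dd u=\int_0^1\Big\{1+\sum_j\frac{p_j(u)}u\Big\}P_u(\bm a)\dd u\leq(1+mW)\overline P(\bm a).
\]
If $a_j=1$, then $P_u(\bm a_{-j})\leq WP_u(\bm a)/u$. This proves the first bound for $a=1$. Exchanging the treatment labels proves it for $a=0$.

For $k<m$, we have $\partial_uP_u(S>k)=\sum_jp_j'(u)P_u(S-A_j=k)$. Integrating and using the first bound,
\[
1\leq W\sum_{\bm a:\,\sum a_l=k}\ \sum_{j:\,a_j=0}\overline P(\bm a_{-j})\leq Cm\,\overline P(S=k).
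\]
The case $k=m$ follows by exchanging labels.
\end{proof}

\section{Proofs of the upper bounds}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(i)}]
The claims for $DE$ and $IE$ follow from the claim for $\mu$, since $T=\id$ has $\kappa=1/2$.

In Steps 1--3 we suppose that the estimator uses the coefficient that generates the data, and a deterministic $s_N$ as in Appendix \ref{app:lemmas}. That coefficient may be any sequence tending to $\beta$. By (\ref{eq:typical}), with probability tending to one all clusters are typical and those used in $\widehat F_1$ and $\widehat F_2$ are large. We condition on covariates of parts 1 and 2 for which this holds. We also multiply (\ref{eq:est}) by the indicator $I_{\rm typ}$ that the cluster is typical, which changes the estimator with probability $o(1)$.

\textit{Step 1: the weights.} The density of $F^T$ is at most $M/\min T'$. Hence $q\leq C\overline P$ and $\overline P/M\leq p\leq M\overline P$. With Lemma \ref{lem:weights}, this gives
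\begin{equation}\label{eq:weights}
\frac1m\sum_{j:\,a_j=a}q(\bm a_{-j})\leq Cp(\bm a),\qquad0<p/\widehat p\leq2M^2 .
\end{equation}
Fix a typical cluster and a unit $j$. Let $q_k$ and $\widehat q_k$ be the sums of $q$ and $\widehat q$ over the vectors $\bm a_{-j}$ with $k$ ones. For any signs $\sigma_k$, (\ref{eq:mse}) bounds the second moment of $\sum_k\sigma_k(\widehat q_k-q_k)$. Averaging over all choices of signs gives $\sum_kE(\widehat q_k-q_k)^2\leq N^{-2\kappa+o(1)}$. Under $P_u$, the law of a group's treatments given their sum does not depend on $u$. By linearity of $\widehat F_1$ and Lemma \ref{lem:weights},
\begin{equation}\label{eq:chi}
E\sum_{\bm a_{-j}}\frac{(\widehat q-q)^2}{\overline P}=\sum_k\frac{E(\widehat q_k-q_k)^2}{\overline P(S-A_j=k)}\leq nN^{-2\kappa+o(1)},\qquad
E\sum_{\bm a}\frac{(\widetilde p-p)^2}{\overline P}\leq nN^{-1+o(1)} .
\end{equation}
The second bound follows from the same argument with $T=\id$.

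\textit{Step 2: the conditional mean.} Let $y_j(\bm a)=E[Y_j(\bm a)\mid\bm L]$. For a function $r$ of $(j,\bm a,\bm L)$ write
\[
\langle r\rangle=E_{\bm L}\Big[I_{\rm typ}\,\frac1m\sum_j\sum_{\bm a:\,a_j=a}y_j(\bm a)\,r(j,\bm a,\bm L)\Big].
\]
Then $\mu(a;T)=\langle q\rangle+O(N^{-3})$. By ignorability, the mean of the estimator given parts 1 and 2 is $\langle\widehat qp/\widehat p\rangle$. Decompose
\[
\langle\widehat qp/\widehat p\rangle-\langle q\rangle
=\Big\langle(\widehat q-q)\frac p{\widehat p}\Big\rangle
+\Big\langle q\,\frac{p-\widetilde p}p\Big\rangle
+\Big\langle q\Big(\frac p{\widehat p}-1-\frac{p-\widetilde p}p\Big)\Big\rangle .
\]
Given part 2, the first term is $\widehat F_1(g)-\int g\dd F$ for a fixed $g\in2M^2\mathcal G_T$. By (\ref{eq:weights}), the second is $\int g\dd F-\widehat F_2(g)$ for a fixed $g\in C\mathcal G_{\id}$. By (\ref{eq:mse}), their mean absolute values are at most $N^{-\kappa+o(1)}$ and $N^{-1/2+o(1)}$.

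In the third term, the parenthesis is at most $C(\widetilde p-p)^2/p^2$ in absolute value. Indeed, if $|\widetilde p-p|\leq p/2$, then $\widehat p=\widetilde p$ and it equals $(\widetilde p-p)^2/(p\widetilde p)$. Otherwise it is at most $2M^2+1+|\widetilde p-p|/p$ in absolute value. By (\ref{eq:weights}) and (\ref{eq:chi}), the third term has mean absolute value at most $nN^{-1+o(1)}\leq N^{-1/2+o(1)}$.

\textit{Step 3: the conditional variance.} Let $X$ denote (\ref{eq:est}) times $I_{\rm typ}$. By the Cauchy--Schwarz inequality, Lemma \ref{lem:weights} and $\widehat p\geq\overline P/(2M)$,
\[
X^2\leq I_{\rm typ}\,\frac Cm\sum_{j:\,A_j=a}\frac{\widehat q(\bm A_{-j})^2}{\overline P(\bm A_{-j})\,\overline P(\bm A)} .
\]
Using $p\leq M\overline P$, $q\leq C\overline P$ and (\ref{eq:chi}), we get $EX^2\leq C+nN^{-2\kappa+o(1)}$. The expected conditional variance of the estimator is thus at most $N^{-2\kappa+o(1)}$. Steps 2 and 3 and Markov's inequality prove (i) in this case.

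\textit{Step 4: estimation of $\beta$ and $s$.} Condition on the $U_i$, the $\bm L_i$ and the set of discordant pairs. Each discordant pair is then an independent logistic observation with coefficient $\beta$, whose regressor is the difference of the two covariate vectors. The Gram matrix of these regressors is a sum over independent clusters of matrices of norm at most $Cn$. Each has a mean with eigenvalues at least $cn$, because given the covariates a pair is discordant with probability at least $2E[U(1-U)]/W^2\geq c$. By Chebyshev's inequality, with probability tending to one the log-likelihood is $cNn$-strongly concave on the parameter set. Its gradient at $\beta$ has second moment at most $CNn$. Hence $\|\widehat\beta-\beta\|_2=O_P\{(Nn)^{-1/2}\}$. The law of large numbers for uniformly Lipschitz functions then gives $\|\widehat s-s\|=o_P(1)$. Both statements are uniform over $\mathcal M_N$.

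Fix $B$, and condition on a realization of part 0 with $\|\widehat\beta-\beta\|_2\leq B(Nn)^{-1/2}$ and $\|\widehat s-s\|=o(1)$. Let $\Pr'$ be the law of the other parts when $\beta$ is replaced by $\widehat\beta$, and let $\mu'$ be the corresponding estimand. By Steps 1--3, the event $\mathcal E=\{|\widehat\mu-\mu'|>N^{-\kappa+\epsilon/2}\}$ has $\Pr'(\mathcal E)\to0$ uniformly.

Given $u$ and $\bm L$, the Kullback--Leibler divergence between the allocations with coefficients $\beta$ and $\widehat\beta$ is at most $nK^2\|\widehat\beta-\beta\|_2^2/8\leq K^2B^2/N$. Pinsker's inequality gives $|\mu'-\mu|\leq CBN^{-1/2}$. The divergence for the whole sample is at most $K^2B^2$, so
\[
\Pr(\mathcal E)\leq\frac{K^2B^2+\log2}{\log\{1/\Pr'(\mathcal E)\}}\to0 .
\]
Letting $B\to\infty$ completes the proof.
\end{proof}

Without covariates and with $n_i=n$, the estimand has a simple form. Let $B_{m,k}(u)=\binom mku^k(1-u)^{m-k}$. Let $y(k)$ be the expected average outcome among the units with treatment $a$, in a cluster with $S=k+a$. Since $\bm A$ is uniform given $S$,
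\begin{equation}\label{eq:simple}
\mu(a;T)=\sum_{k=0}^{n-1}y(k)\,q_k,\qquad q_k=\int B_{n-1,k}(T(u))\dd F(u).
\end{equation}
Let $\widehat y(k)$ be the corresponding sample mean, set to zero if no cluster has $S=k+a$. Every count has probability between $1/\{M(n+1)\}$ and $M/(n+1)$.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:root}}]
Compute $\widehat y$ from one half of the sample and $\widehat F$ from all clusters in the other half. Estimate $\mu(a;T)$ by $\widehat F(g)$, where $g=\sum_k\widehat y(k)B_{n-1,k}\circ T\in\mathcal G_T$. Choose $D'>D$ and $\epsilon>0$ with $(1+\epsilon)D'<1$. Then (\ref{eq:hV}) gives $\|hVg\|\leq C$ and $\|g-Vg\|=o(N^{-1/2})$, so $\widehat F(g)-\int g\dd F=O_P(N^{-1/2})$.

With probability tending to one, every count occurs at least $cN/n$ times in the first half. Given such counts, $\int g\dd F-\mu(a;T)=\sum_k\{\widehat y(k)-y(k)\}q_k$ has mean zero. Its variance is at most $C/N$, because $q_k\leq C/n$.
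\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:general}}]
We have $1=E[R(U)U(1-U)]\leq\{C_2E[U(1-U)]\}^{1/2}$, so Step 4 above applies. It suffices to work in the setting of Steps 1--3. Put $B=N^{\epsilon/2}$, and let $\widehat t$ be the new weight. Comparing $\widehat t$ with $\min(q/p,B)$ gives
\[
|\widehat tp-q|\leq(q-Bp)_++2|\widehat q-q|+2B|\widetilde p-p| .
\]
Sum over the $\bm a$ with $a_j=a$. Since (\ref{eq:mse}) holds for every $F$, grouping by counts as in Step 1 shows that the last two terms contribute at most $nBN^{-\kappa+o(1)}$ in expectation. Both $p_j(u)$ and $1-p_j(u)$ are at least $u(1-u)/W$. The first term therefore contributes at most $\int(R-B/W)_+\dd F$, which is $O(N^{-1})$ by the moment bounds. This bounds the conditional bias by $N^{-\kappa+\epsilon/2+o(1)}$ in expectation. The conditional standard deviation is at most $CBN^{-1/2}$.
\end{proof}

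\section{Proofs of the lower bounds}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:local}}]
Compute $\theta$ from the true $s$. We work on the scale $\xi=\logit u$, writing $P_\xi$ for the allocation and $\xi_0=\logit u_0$. Let $\psi(\xi)=\theta\{T(\expit\xi)\}$, and let $v$ be as in Example \ref{ex:odds}. The function $\psi$ is analytic and increasing, and $\psi'(\xi)^2=D(u)v(\xi)$.

Fix $1/D(u_0)<t<t'<1$ with $t'<1/D(u_0)+\epsilon$. Take a multiple $J$ of $\pi/\Theta$ with $J^2\sim tn\log N$, and put
\[
y_*=\frac{J\psi'(\xi_0)}{nv(\xi_0)}\to0,\qquad\Lambda(\xi,y)=\frac{nv(\xi)y^2}2-J\psi'(\xi)y .
\]
Near $\xi_0$, the function $\Lambda(\xi,y_*)/\log N$ converges uniformly to a continuous function whose value at $\xi_0$ is $-tD(u_0)/2<-1/2$. We can therefore fix $r>0$ and $c_0\in(0,1)$ such that, on $\Xi=[\xi_0-r,\xi_0+r]$ and for large $N$,
\begin{equation}\label{eq:Lambda}
\Lambda(\xi,y_*)\leq-(1/2+2c_0)\log N ,
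\end{equation}
and such that $F_0$ has a smooth density bounded below on $\Xi$.

Let $G(\xi)=N^{-16(\xi-\xi_0)^2/r^2}$. Let $\chi_0$ be smooth with values in $[0,1]$, supported in $\Xi$ and equal to one on its middle half. Define
\[
\nu(\xi)=\chi_0(\xi)G(\xi)\cos\{J\psi(\xi)\},\qquad
\mathrm dF_N=\frac{\mathrm dF_0+\eta\,\nu\dd\xi}{1+\eta\int\nu},\qquad\eta=\frac1{\log N}.
\]
For large $N$ this is a probability distribution, and (i) holds.

\textit{Proof of (ii).} We claim that for large $N$, every typical group and every $\bm a$,
\begin{equation}\label{eq:invisible}
\Big|\int P_\xi(\bm a)\nu(\xi)\dd\xi\Big|\leq N^{-1/2-c_0}\int_\Xi P_\xi(\bm a)\dd\xi .
\end{equation}
Replacing $\chi_0$ by the indicator of $\Xi$ changes the integral on the left by at most $N^{-4}\int_\Xi P_\xi(\bm a)\dd\xi$. It then becomes the real part of $\int_\Xi P_\xi(\bm a)G(\xi)e^{\ii J\psi(\xi)}\dd\xi$. Move the contour to the other three sides of the rectangle $\Xi+\ii[0,y_*]$. On this rectangle, the equality in (\ref{eq:cf}) gives
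\[
|P_{\xi+\ii y}(\bm a)|=P_\xi(\bm a)\frac{Z(\xi)}{|Z(\xi+\ii y)|}\leq P_\xi(\bm a)\exp\{nv(\xi)y^2/2+o(\log N)\}.
\]
Also $J\im\psi(\xi+\ii y)=J\psi'(\xi)y+o(\log N)$ and $|G(\xi+\ii y)|=G(\xi)N^{o(1)}$. So the integrand is at most $P_\xi(\bm a)G(\xi)e^{\Lambda(\xi,y)}N^{o(1)}$ in modulus.

By (\ref{eq:Lambda}), the top side contributes at most $N^{-1/2-2c_0+o(1)}\int_\Xi P_\xi(\bm a)\dd\xi$. On the vertical sides, $G(\xi)=N^{-16}$, and $\Lambda\leq0$ by convexity in $y$. Moreover $|\partial_\xi\log P_\xi(\bm a)|\leq n$, so $P_{\xi_0\pm r}(\bm a)\leq Cn\int_\Xi P_\xi(\bm a)\dd\xi$. The vertical sides are thus negligible, and (\ref{eq:invisible}) follows.

Summing (\ref{eq:invisible}) over $\bm a$ gives $|\int\nu|\leq CN^{-1/2-c_0}$. Hence, for a typical group, the likelihood ratio of its treatments under $F_N$ and $F_0$ is $1+O(N^{-1/2-c_0})$, uniformly in $\bm a$. The outcomes defined below are the same function of $(\bm A,\bm L)$ under both distributions. By (\ref{eq:typical}), the squared Hellinger distance for one cluster is $O(N^{-1-2c_0}+N^{-3})=o(1/N)$. This proves (ii).

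\textit{Proof of (iii).} Let $\phi=\cos(J\theta)$, and let $h_{-j}$ be the operator (\ref{eq:h}) for the group without unit $j$. In large clusters set
\[
Y_j(\bm a)=N^{-t'/2}\,h_{-j}\phi\Big(\sum_{l\neq j}a_l\Big),
\]
and in other clusters set $Y_j=0$. By Lemma \ref{lem:inverse}, $|Y_j|\leq1$ for large $N$, and for every $F$ and both values of $a$,
\[
\mu(a;T)=\Pr(\text{large})\,N^{-t'/2}\Big\{\int\cos(J\psi)\dd F+O(e^{-cn})\Big\}.
\]
The function $\chi_0G/\psi'$ has bounded total variation, uniformly in $N$. One integration by parts gives
\[
\int\nu\cos(J\psi)=\frac12\int\chi_0G+O(1/J)\geq c(\log N)^{-1/2}.
\]
Together with the bound on $\int\nu$, this yields $\int\cos(J\psi)\,\mathrm d(F_N-F_0)\geq c\eta(\log N)^{-1/2}$. The two values of $\mu(a;T)$ thus differ by at least $N^{-t'/2-o(1)}$. The two values of $\mu(0;\id)$ differ by $O(N^{-1/2-c_0}+N^{-3})$, by the likelihood ratio bound, and this is so for any outcomes in $[-1,1]$. Since $t'<\min\{1,1/D(u_0)+\epsilon\}$, (iii) follows.

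\textit{The case $n=N^{o(1)}$.} Given $l\geq1$, take $\eta=n^{-l-1}=N^{-o(1)}$. The derivatives of $\nu$ of order at most $l$ are $O(n^l)$, so those of $\mathrm dF_N/\mathrm dF_0$ tend to zero, and the argument above is unchanged. Next, with $k$ the number of treated neighbors, consider the outcomes $k/(2n)\pm Y_j/(4n)$. For either sign they lie in $[-1,1]$ and are nondecreasing in $k$. By linearity, for at least one sign the difference in $\mu(a;T)$ is at least $1/(4n)=N^{-o(1)}$ times the difference found above.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(ii)}]
Suppose that two laws of the sample are at total variation distance $o(1)$ and that their estimands differ by more than $2\Delta$. Then every estimator errs by more than $\Delta$ with probability at least $1/2-o(1)$ under one of them.

If $D>1$, apply Theorem \ref{thm:local} with $F_0$ uniform and $D(u_0)$ close to $D$. Both laws belong to $\mathcal M_N$ for large $N$. This gives the claim for $\mu(a;T)$ and $IE(T)$. For $DE(T)$, use the outcomes $a_jY_j(\bm a)$.

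If $D\leq1$, let all potential outcomes in a cluster equal one independent random sign, whose mean is either $0$ or $N^{-(1+\epsilon)/2}$. The two laws of the sample are at total variation distance $o(1)$.
\end{proof}

\section{Proofs for identification and smaller clusters}

Let $e_0,e_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, so that $\|e_j\|=\sqrt{2j+1}$. Write $g_j=\int_0^1ge_j$. For $j>n$, the densities $1$ and $1+\eta e_j$ give the same law of the data, because $P_u(\bm a)$ is a polynomial of degree $n$. We use three classical facts. Let $\Omega_y=\{\sin^2(\tau/2):|\im\tau|\leq y\}$.

\begin{enumerate}
\item[(F1)] On $\Omega_y$, $|e_j|\leq\sqrt{2j+1}\,e^{jy}$. This follows from the maximum principle.
\item[(F2)] If $g$ is holomorphic and bounded by $B$ on $\Omega_y$, its uniform distance on $[0,1]$ from the polynomials of degree less than $j$ is at most $2Be^{-jy}/(1-e^{-y})$ \citep[Theorem 8.2]{Trefethen2013}. The same bound therefore holds for $|g_j|$, $j\geq1$.
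\item[(F3)] The operator $g\mapsto(n+1)\sum_kB_{n,k}\int_0^1B_{n,k}g$ has eigenfunctions $e_j$. Its eigenvalues are $\lambda_j^2=n!(n+1)!/\{(n-j)!(n+j+1)!\}$ for $j\leq n$, and $\lambda_j^2=0$ for $j>n$ \citep{Derriennic1981}.
\end{enumerate}
By Stirling's formula, $\lambda_j=\exp\{-n\Phi_1(j/n)+O(\log n)\}$ uniformly for $j\leq n$.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:ident}}]
(i) If $T$ is affine, each $q_k$ in (\ref{eq:simple}) depends only on the first $n-1$ moments of $F$. These and the $y(k)$ are identified. If $T$ is not affine, then since $n\geq3$, one of $g=T$ and $g=T^{n-1}$ is not a polynomial of degree at most $n$. So $g_j\neq0$ for some $j>n$. We obtain $\mu(a;T)=\int g\dd F$ by taking as the outcome, respectively, the fraction of treated neighbors or the indicator that all neighbors are treated. The densities $1$ and $1+\eta e_j$, with $\eta$ small, then give different estimands.

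(ii) and (iii) Let the outcome be the fraction of treated neighbors. In (ii) let $g=T$. Passing from the density $1$ to $1+\eta e_j$ changes the estimand by $\eta g_j$.

In (iii) let $g(u)=\min\{\max(u,\pi_1),\pi_2\}$. The estimand is $(\pi_2-\pi_1)^{-1}\int_{\pi_1}^{\pi_2}F^{-1}$. Put $E_j(u)=\int_0^ue_j$, so that $|E_j|\leq1$. For the distribution function $F(u)=u+\eta E_j(u)$ and $0<x<1$,
\[
\int_0^xF^{-1}=\max_{0\leq z\leq1}\Big\{xz-\frac{z^2}2-\eta\int_0^zE_j\Big\}=\frac{x^2}2-\eta\int_0^xE_j+O(\eta^2).
\]
Since $g_j=-\int_{\pi_1}^{\pi_2}E_j$, the estimand changes by $\{\eta g_j+O(\eta^2)\}/(\pi_2-\pi_1)$.

In both cases $g$ is continuous and not real analytic on $[0,1]$. By (F1), $|g_j|=e^{-o(j)}$ along a subsequence, for otherwise the Legendre series of $g$ would converge uniformly on some $\Omega_y$. Along it take $n=j-1$ and $\eta=|g_j|/n$. Assumption \ref{as:pos} holds for large $n$, and the estimands differ by at least $ce^{-\Delta_n}$, where $\Delta_n=\log(n/g_j^2)$ satisfies $\log n\leq\Delta_n=o(n)$. Take $N=\lceil\exp\sqrt{n\Delta_n}\rceil$.
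\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:small}}]
Write $T=T_\delta$ and $H=H_\delta$. We have $H(y)=\log\cosh y'$, where $\tanh(y'/2)=\sqrt\delta\tanh(y/2)$. The derivative $\mathrm dy'/\mathrm dy=\sqrt\delta\{1-\tanh^2(y/2)\}/\{1-\delta\tanh^2(y/2)\}$ is increasing and exceeds one. Hence $H'$ increases strictly from $0$ to $\infty$, and $H'\geq H_1'$. It follows that $\Phi_1-\Phi_\delta$ is nonnegative and nondecreasing on $[0,1]$.

If $u=\sin^2(\tau/2)$, then $T(u)=\sin^2(\tau'/2)$, where
\[
e^{\ii\tau'}=\frac{z-\varrho}{1-\varrho z},\qquad z=e^{\ii\tau},\qquad\varrho=\frac{\sqrt\delta-1}{\sqrt\delta+1}.
\]
For $y>0$ in the domain of $H$ we have $e^y<1/\varrho$. On $|z|=e^y$, the quantity $|e^{\ii\tau'}|^2-1=(|z|^2-1)(1-\varrho^2)/|1-\varrho z|^2$ is positive and largest at $z=e^y$. So $|T|+|1-T|=\cosh(\im\tau')\leq e^{H(y)}$ on $\Omega_y$, and $1-2T=e^{H(y)}$ at $u=-\sinh^2(y/2)$. By (F2), every $g=\sum_kc(k)B_{n-1,k}\circ T$ with $|c(k)|\leq1$ satisfies
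\begin{equation}\label{eq:coef}
|g_j|\leq\frac2{1-e^{-y}}\,e^{nH(y)-jy},\qquad j\geq1 .
\end{equation}

\textit{Upper bound.} Let $J=\lfloor nx_\gamma\rfloor$. For $1\leq j\leq J$, choose $y$ in (\ref{eq:coef}) with $H'(y)=j/n$, so that $y\geq c/n$. For $j>J$, choose $y$ with $H'(y)=x_\gamma$. This gives
\[
|g_j|\leq Cne^{-n\Phi_\delta(j/n)}\quad(j\leq J),\qquad\sum_{j>J}|g_j|\leq Ce^{-n\Phi_\delta(x_\gamma)} .
\]
For $j\leq J$ put $h_j(k)=(n+1)\lambda_j^{-2}\int_0^1B_{n,k}e_j$. By (F3), $E_uh_j(S)=e_j(u)$ and $Eh_j(S)^2\leq M\lambda_j^{-2}$. Let $\widehat f_j$ be the sample mean of $h_j(S_i)$, and estimate $\int g\dd F=\sum_jg_jf_j$ by $\sum_{j\leq J}g_j\widehat f_j$. The mean absolute error is at most
\[
CN^{-1/2}\sum_{j\leq J}\frac{|g_j|}{\lambda_j}+M\sum_{j>J}|g_j|\leq e^{-n\Phi_\delta(x_\gamma)+o(n)} .
\]
Here we used the monotonicity of $\Phi_1-\Phi_\delta$ and $N^{-1/2}\leq e^{-n\Phi_1(x_\gamma)+o(n)}$.

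Estimate each $q_k$ in (\ref{eq:simple}) in this way, and estimate $\mu(a;T)$ by $\sum_k\widehat y(k)\widehat q_k$. The error is at most $\sum_k|\widehat q_k-q_k|+\sum_kq_k|\widehat y(k)-y(k)|$. Since $E|\widehat y(k)-y(k)|\leq C\sqrt{n/N}$ and $\Phi_1\geq\Phi_\delta$, its expectation is at most $e^{-n\Phi_\delta(x_\gamma)+o(n)}$.

\textit{Lower bound.} Let the outcome be $(-1)^k$, where $k$ is the number of treated neighbors. Then $\mu(a;T)=\int g\dd F$ with $g=(1-2T)^{n-1}$. Fix $\epsilon'>0$, put $x=x_\gamma+2\epsilon'$, and let $H'(y)=x$. By (\ref{eq:coef}) and (F1), the Legendre series of $g$ converges to $g$ on $\Omega_y$. Evaluating it at $u=-\sinh^2(y/2)$ gives
\[
e^{(n-1)H(y)}\leq\sum_j\sqrt{2j+1}\,|g_j|\,e^{jy}.
\]
For a small $t>0$, both $H(y+t)-(x+\epsilon')t$ and $H(y-t)+(x-\epsilon')t$ are less than $H(y)$. Applying (\ref{eq:coef}) at $y\pm t$ shows that the terms with $|j/n-x|>\epsilon'$ sum to at most $e^{n\{H(y)-c\}}$ for large $n$. So some $j$ with $|j/n-x|\leq\epsilon'$ has
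\[
|g_j|\geq e^{nH(y)-jy-o(n)}\geq e^{-n\Phi_\delta(x)-n\epsilon'y-o(n)} .
\]
The densities $1$ and $1+e_j/n$ satisfy Assumption \ref{as:pos} for large $n$, and their estimands differ by $|g_j|/n$. By (F3), the $\chi^2$ divergence between the corresponding laws of one cluster is $\lambda_j^2/n^2$. This is zero if $j>n$. If $j\leq n$, then $x_\gamma<1$ and $\gamma=2\Phi_1(x_\gamma)$, so $j/n\geq x_\gamma+\epsilon'$ implies $N\lambda_j^2\to0$. In both cases the two laws of the sample are at total variation distance $o(1)$. The two-point argument applies, and we let $\epsilon'\downarrow0$.
\end{proof}

\end{document}
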